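# Mislearning from Pooled Data: Cycles and Chaos under the Gambler's Fallacy

Claude

*Autonomous unpublished manuscript*

**Abstract**

People who commit the gambler's fallacy become pessimistic when they learn from their predecessors' censored search histories. In the homogeneous society of He (2018, 2022), this pessimism converges monotonically. I ask what happens when predecessors differ and their histories are pooled. I use the two-period Gaussian model in which each large generation learns from the one before. Differences in bias alone preserve convergence to a unique steady state. With a common bias and different search costs, the steady state is still unique, but one observable variance determines its local stability and whether a small search subsidy helps. A single inequality characterizes, up to scale, the finite belief paths of such societies, and it permits attracting cycles of every period. With both kinds of differences, there can be arbitrarily many attracting steady states. For search problems in He's extension with selection neglecters, I find a necessary and sufficient condition for global convergence. For any positive bias, if search is costly enough, beliefs in that extension are chaotic for a positive-measure set of population shares. Weighting all past generations equally restores convergence, while any geometric discounting of old data lets it fail for some population.

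# 1 Introduction

Many people expect luck to even out. A manager who has just interviewed a weak applicant feels that a strong one is due, even when applicants arrive independently. He (2018, 2022) shows that this error distorts what managers learn from one another. Records of past searches contain a second applicant only when the first was disappointing. A biased reader credits the second applicant's quality partly to a reversal of luck, and so underrates the late applicant pool. She then hires early, her own records are more heavily censored, and her successors become more pessimistic still. Society slides monotonically toward a steady state in which everyone stops too early.

That argument uses a single stopping threshold in each generation. Actual records mix firms that can afford to wait with firms that cannot. This paper asks whether the dynamics survive when the people who produce the data differ from one another.

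A dataset affects beliefs through one number, the average first draw among searches that continued. I call it the *pool mean*. An agent's forecast of the second draw is correct when her own first draw equals the pool mean. It is too high after a worse first draw and too low after a better one. In a homogeneous society, the marginal searcher has the best first draw of anyone who continues, so more search raises the pool mean. This is the source of He's positive feedback. In a mixed society, the marginal searcher of a high-cost type may have a first draw far below the pool mean. When she searches more, her successors become *more* pessimistic.

The table summarizes the consequences in the two-period Gaussian model when each generation learns from the previous one.

| | Same stage game | Different search costs |
|---|---|---|
| **Same bias** | Unique steady state, monotone convergence (He) | Unique steady state, attracting cycles of any period possible (Propositions 2, 3) |
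| **Different biases** | Unique steady state, convergence (Proposition 1) | Arbitrarily many attracting steady states possible (Proposition 4) |

In the upper right cell, the feedback has a simple formula. Let $\gamma>0$ be the bias. Let $V$ be the variance of first draws among continued searches, relative to their unconditional variance. The slope of the map from one generation's belief to the next is
$$\frac{\gamma}{1+\gamma}\,(1-V).$$
A single threshold forces $V<1$, but a mixture of thresholds can make $V$ arbitrarily large. Once the steady-state $V$ exceeds 1, a small search subsidy deepens pessimism and, with risk-neutral agents and no recall, lowers welfare. Once it exceeds $2+1/\gamma$, the steady state is unstable. The formula also bounds the slope above by $\gamma/(1+\gamma)$. Up to scale, this bound is the only restriction on finite paths of pessimistic beliefs.

Complicated dynamics do not need many types. He (2018, Section 7.3) extends his model by adding a share of agents who neglect selection, and finds that they moderate pessimism. I show that in search problems they can also destroy convergence. Learning converges from every initial belief exactly when the slope at the steady state is at least $-1$. For any positive bias and a sufficiently high search cost, some shares of neglecters produce cycles of gradual decline and sudden recovery. A positive-measure set of shares produces chaos from almost every initial belief (Proposition 5).

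The Gaussian constructions of cycles, chaos and multiple steady states are asymptotic, and few agents continue searching in them. Negative feedback itself occurs at ordinary search rates. Section 4 also gives a cycle with uniformly distributed first draws in which at least a tenth of agents always continue.

## 1.1 Related Theoretical Work

The model and the inference formula come from He (2018, 2022), who builds on Rabin (2002) and Rabin and Vayanos (2010). His 2019 revision shows that cheaper continuation reduces pessimism in a homogeneous society. It also notes that unbiased or differently biased subpopulations may mitigate pessimism. To my knowledge, neither instability nor multiplicity has been shown for mixed populations in this model.

Steady states are Berk–Nash equilibria (Esponda and Pouzo, 2016). Nonconvergence under misspecification is known from Nyarko (1991), Fudenberg, Romanyuk, and Strack (2017), and Esponda, Pouzo, and Yamamoto (2021). Bohren and Hauser (2021) study social learning among agents with different misspecified models. My contribution is to characterize when and how convergence fails under the gambler's fallacy with censoring. The equal-weights result in Section 7 is an elementary counterpart of the one-dimensional convergence results of Esponda, Pouzo, and Yamamoto.

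Several ideas come from elsewhere. The comparison of marginal and average participants is that of Akerlof (1970), and its reversal under heterogeneity resembles advantageous selection (de Meza and Webb, 2001). Grandmont (1985) applied the theory of unimodal maps to economic cycles, and Hommes (1994) found chaos in cobweb models. Proposition 3 is in the spirit of Boldrin and Montrucchio (1986). The results on interval maps that I use are stated in Appendix A.5.

## 1.2 Roadmap

Section 2 presents the model, and Section 3 reduces it to a map on the real line. Section 4 gives an example. Section 5 treats general populations. Section 6 turns to selection neglect, and Section 7 to longer memory. Appendix A contains the remaining proofs.

# 2 Model

## 2.1 Stage Games and Subjective Models

An agent draws $x_1$. She either stops and receives $u_1(x_1)$, or draws $x_2$ and receives $u_2(x_1,x_2)$. Objectively, $X_1\sim\mathcal N(0,1)$ and $X_2\sim\mathcal N(\mu_2^\bullet,1)$ are independent. The zero mean and unit variance are a choice of units.

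An agent with **bias** $\gamma\ge0$ believes that
$$X_1\sim\mathcal N(\mu_1,1),\qquad X_2\mid X_1=x_1\ \sim\ \mathcal N\big(\mu_2-\gamma(x_1-\mu_1),\,1\big)$$
for some unknown fundamentals $(\mu_1,\mu_2)\in\mathbb R^2$. An agent with $\gamma=0$ is rational. The sign of $\gamma$ is opposite to that in He (2018).

A **population** consists of finitely many types $i$, with shares $w_i>0$, biases $\gamma_i$ and payoffs $(u_1^i,u_2^i)$. Let
$$\Delta_i(x,z)=u_1^i(x)-\mathbb E\big[u_2^i(x,X_2+z)\big]$$
be the gain from stopping at $x$ for an agent who overestimates the second draw by $z$.

**Assumption 1.** *Each $\Delta_i$ is finite, continuous, strictly increasing in $x$ and strictly decreasing in $z$. There is $c_i^\bullet\in\mathbb R$ with $\Delta_i(c_i^\bullet,0)=0$.*

The objectively optimal strategy of type $i$ is to continue when $x_1<c_i^\bullet$. A type **stops too early** if it uses a lower cutoff and **too late** if it uses a higher one.

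**Definition 1.** Type $i$ is a **search type** if $u_2^i(x_1,x_2)-u_1^i(x_1)$ is a function of $x_2-x_1$.

The leading example has $u_1=x_1$ and $u_2=q\max(x_1,x_2)+(1-q)x_2-k$, with recall probability $q\in[0,1)$ and search cost $k\in\mathbb R$. Varying $k$ produces every value of $c^\bullet$.

## 2.2 Learning in Large Generations

Each generation $t=0,1,\dots$ is a continuum of agents with the same type shares. A history records $x_1$, and also records $x_2$ if the agent continued. Generation 0 uses arbitrary cutoffs.

An agent in generation $t\ge1$ observes all histories from generation $t-1$. She adopts the fundamentals that minimize Kullback–Leibler divergence from these data, and stops optimally given them. Predecessors' strategies enter the likelihood only through a factor that does not involve $(\mu_1,\mu_2)$. So it does not matter whether she observes their types.

# 3 Stopping Rules and Inference from Pooled Datasets

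Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $\lambda=\phi/\Phi$. I use the standard formulas
$$\mathbb E[X_1\mid X_1\le c]=-\lambda(c),\qquad \operatorname{Var}[X_1\mid X_1\le c]=1-\lambda(c)\big(c+\lambda(c)\big)\in(0,1).$$
The function $\lambda$ is decreasing and $\lambda(c)\le|c|+1$. As $c\to-\infty$, we have $c+\lambda(c)\to0$ and $\lambda(c)(c+\lambda(c))\to1$.

The first lemma restates He's inference result for pooled data. The **pool mean** of a dataset is $m=\mathbb E[X_1\mid\text{continue}]$.

**Lemma 1.** *An agent with bias $\gamma$ infers $\mu_1=0$ and $\mu_2=\mu_2^\bullet+\gamma m$.*

*Proof.* Let $Z$ be the fraction who continue, and put $a=\mu_2+\gamma\mu_1-\mu_2^\bullet$. Up to a constant, the divergence is $\frac12\mu_1^2+\frac Z2\,\mathbb E[(a-\gamma X_1)^2\mid\text{continue}]$. This is minimized at $\mu_1=0$ and $a=\gamma m$. □

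After drawing $x$, the agent therefore overestimates the second draw by $\gamma(m-x)$.

**Lemma 2.** *Given pool mean $m$, type $i$ uses a cutoff $c_i(m)$ with the following properties.*

*(a) If $m<c_i^\bullet$, then $m<c_i(m)\le c_i^\bullet$, and the last inequality is strict when $\gamma_i>0$. The reverse inequalities hold if $m>c_i^\bullet$, and $c_i(c_i^\bullet)=c_i^\bullet$.*

*(b) $c_i(m)$ is nondecreasing and $c_i(m)-m$ is strictly decreasing. In particular, $c_i$ is continuous.*

*(c) For a search type, $c_i(m)=(1-r_i)c_i^\bullet+r_im$, where $r_i=\gamma_i/(1+\gamma_i)$.*

*Proof.* The perceived gain from stopping, $\Delta_i(x,\gamma_i(m-x))$, is continuous and strictly increasing in $x$. Its signs at $x=m$ and $x=c_i^\bullet$ give a unique root and part (a).

Now raise $m$ by $\delta>0$. The gain becomes weakly negative at the old cutoff and strictly positive at the old cutoff plus $\delta$. This gives (b).

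For a search type, $\Delta_i(x,z)$ depends only on $x-z$. So the cutoff solves $c-\gamma_i(m-c)=c_i^\bullet$, which gives (c). □

Let $Z(m)=\sum_iw_i\Phi(c_i(m))$ be the continuation rate. Let $\pi_i=w_i\Phi(c_i(m))/Z(m)$ be the share of type $i$ among those who continue. Pool means evolve by $m_{t+1}=T(m_t)$, where
$$T(m)=-\frac{\sum_iw_i\phi(c_i(m))}{Z(m)}=-\sum_i\pi_i\,\lambda(c_i(m))<0. \tag{1}$$
Any $m_1<0$ can arise from generation 0's cutoffs. A **steady state** is a fixed point of $T$. By Lemma 1, biased agents' beliefs are increasing affine functions of $m_t$, so I describe dynamics in terms of $m_t$.

When each cutoff is affine in $m$ with slope $r_i$, differentiating (1) gives
$$T'(m)=\sum_i r_i\,\pi_i\,\lambda(c_i)\,\big(c_i-T(m)\big). \tag{2}$$
At a steady state, Lemma 2(a) shows that a biased type's term is positive exactly when that type stops too early.

# 4 Illustrative Example: A Minority That Always Keeps Searching

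For this section only, let $X_1$ be uniform on $[-1,1]$. Agents still fit the Gaussian model, and Lemmas 1 and 2 are unchanged.

All agents are search types with $\gamma=1/2$. One tenth have $c^\bullet=3$, and they always continue. The rest have $c^\bullet=-1.38$ and use the cutoff $-0.92+m/3$.

Start from correct beliefs, $m=0$. The majority continues after draws below $-0.92$, because such bad luck seems sure to reverse. These searches have mass $0.036$ and average first draw $-0.96$. The next pool mean is therefore $-0.03456/0.136\approx-0.254$.

The next majority then uses a cutoff below $-1$ and never continues. Only the minority's unselected histories contain second draws, so the pool mean returns to $0$. Society alternates forever between correct beliefs and pessimism. The cycle is attracting, since $T$ is constant near $-0.254$.

# 5 General Learning Dynamics

## 5.1 Populations with Similar Optimal Cutoffs

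Let $\underline c=\min_ic_i^\bullet$ and $\bar c=\max_ic_i^\bullet$. The condition in the next result always holds when types share a stage game. It also holds when every optimal cutoff is nonnegative. It places no restriction on the biases.

**Proposition 1.** *Suppose $\mathbb E[X_1\mid X_1\le\bar c]<\underline c$. Then there is a unique steady state $m^*$, and in it every biased type stops too early. Every path converges to $m^*$ and changes direction at most once.*

*Conversely, if $\mathbb E[X_1\mid X_1\le\bar c]>\underline c$, some population with optimal cutoffs $\underline c$ and $\bar c$ has a steady state in which a biased type stops too late.*

*Proof.* For $m\ge\underline c$, Lemma 2(a) gives $T(m)\le-\lambda(\max(m,\bar c))<m$. For $m\le\underline c$, consider
$$G(m)=\frac{Z(m)\,(T(m)-m)}{\phi(m)}=\sum_iw_i\int_{-\infty}^{c_i(m)-m}y\,e^{-my-y^2/2}\,dy.$$
The upper limits are nonnegative and decrease in $m$. The integrand strictly decreases in $m$ at every $y\ne0$. So $G$ is strictly decreasing on $(-\infty,\underline c]$.

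As $m\to-\infty$, the integrals over $y<0$ vanish, while those over $y>0$ are positive and grow. Thus $G>0$ for very negative $m$, and $G(\underline c)<0$. So $T(m)-m$ has a unique zero $m^*<\underline c$, is positive below it, and is negative above it. Lemma 2(a) gives early stopping.

If $m>m^*$, then $c_i(m)\ge c_i(m^*)>m^*$. Relative to the steady state, the pool gains only draws above $m^*$, so $m^*\le T(m)<m$. Hence a path above $m^*$ decreases to $m^*$. A path below $m^*$ increases until it converges to $m^*$ or passes it.

For the converse, give share $1-\varepsilon$ to a rational type with optimal cutoff $\bar c$, and share $\varepsilon$ to a biased type with optimal cutoff $\underline c$. As $\varepsilon\to0$, $T$ converges uniformly to $-\lambda(\bar c)>\underline c$. So for small $\varepsilon$ there is a steady state above $\underline c$, and Lemma 2(a) applies. □

## 5.2 Different Search Costs

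Now suppose all types are search types with a common bias $\gamma>0$, and write $r=\gamma/(1+\gamma)$. Let $V(m)$ be the variance of $X_1$ among those who continue under the cutoffs $c_i(m)$. Stars denote steady-state values.

**Proposition 2.** *For search types with a common bias $\gamma>0$, we have $T'(m)=r\,(1-V(m))$. Moreover:*

*(a) There is a unique steady state $m^*$. It is locally attracting if $V^*<2+1/\gamma$. If $V^*>2+1/\gamma$, a path converges only if it lands exactly on $m^*$.*

*(b) For every $\gamma>0$, two-type populations attain arbitrarily large $V^*$.*

*(c) Suppose $u_1^i=x_1$ and $u_2^i=x_2-k_i$, and a subsidy $\tau$ is paid for continuing. Let $W$ be the average objective payoff in the steady state, excluding transfers. At $\tau=0$,*
$$\frac{dm^*}{d\tau}=\frac{1-V^*}{1+\gamma V^*},\qquad \frac{dW}{d\tau}=\gamma Z^*\,\frac{1-V^*}{1+\gamma V^*}.$$

*Proof.* Since $\int_{-\infty}^cx^2\phi(x)\,dx=\Phi(c)-c\phi(c)$, equation (1) gives
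$$1-V=\sum_i\pi_i\lambda(c_i)c_i+T^2=\sum_i\pi_i\lambda(c_i)(c_i-T). \tag{3}$$
Combining this with (2) gives the slope.

(a) We have $T'<r<1$ everywhere, so $T(m)-m$ has exactly one zero. Also, $T'(m^*)>-1$ exactly when $V^*<1+1/r=2+1/\gamma$. If $T'(m^*)<-1$, then $T$ moves every nearby point other than $m^*$ farther from $m^*$.

(b) Any cutoffs $c_i$ with pool mean $m$ form the steady state of the population with $c_i^\bullet=(c_i-rm)/(1-r)$. Take cutoffs $-K$ and $0$, with shares that make $\pi_1=\pi_2=1/2$. Then $V^*\ge(\lambda(-K)-\lambda(0))^2/4$, which is unbounded in $K$.

(c) The cutoffs are $(1-r)c_i^\bullet+\xi$, where $\xi=(\tau+\gamma m)/(1+\gamma)$. By the slope formula, the pool mean has derivative $1-V$ in $\xi$. Solving for the steady-state response gives $d\xi/d\tau=1/(1+\gamma V^*)$, and hence the first formula.

Next, $W=\sum_iw_i\int_{-\infty}^{c_i}(c_i^\bullet-x)\phi(x)\,dx$. At $\tau=0$ we have $c_i^\bullet-c_i=\gamma(c_i-m^*)$. So (3) gives $dW/d\xi=\gamma Z^*(1-V^*)$. □

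*Remark* 1. The sign of the best small intervention can be read from the data without knowing anyone's cost or the size of the bias. The case $V^*>1$ is not extreme. If half the agents use the steady-state cutoff $-1$ and half use $2$, then 57 percent continue and $V^*\approx1.05$. In that society a small tax on search raises welfare. ♦

## 5.3 Which Belief Paths Can Occur

Proposition 2 implies $T'<r$. The next result says that finite data on belief transitions are otherwise unrestricted. The factor $K$ is a change of scale: $y$ measures pool means in units in which the draws have standard deviation $1/K$.

**Proposition 3.** *Fix $\gamma>0$, numbers $y_1<\dots<y_n<0$, and negative numbers $y_1',\dots,y_n'$. The following are equivalent.*

*(i) For some $K>0$ and some population of search types with common bias $\gamma$, we have $T(Ky_i)=Ky_i'$ for all $i$.*

*(ii) $y_{i+1}'-y_i'<r\,(y_{i+1}-y_i)$ for all $i<n$.*

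*If (ii) holds, then for every large $K$, (i) holds for $n$ types who differ only in search costs, with $0<T'(Ky_i)<r$ for all $i$.*

The idea is to let a different type supply almost all continued searches at each belief. As optimism grows, more numerous types with higher costs take over the pool. Each takeover pushes the pool mean down. Condition (ii) says that downward shifts suffice to produce the required transitions.

**Corollary 1.** *Fix any $\gamma>0$, and consider search types with common bias $\gamma$.*

*(a) For every $p\ge2$, some population has an attracting cycle of period $p$.*

*(b) Let $x_1,\dots,x_p$ be distinct negative numbers and $\sigma$ any permutation. For some $K>0$ and some population, $T^2(Kx_j)=Kx_{\sigma(j)}$ for all $j$, and all these points lie on attracting cycles.*

By part (b), the beliefs of every second generation can follow any finite pattern. Any number of attracting cycles can also coexist around the unique steady state.

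## 5.4 Different Costs and Different Biases

Neither kind of heterogeneity alone creates a second steady state. Together they do.

**Proposition 4.** *For every $n$ and $\bar\gamma>0$, there is a population of $n$ search types, with biases in $(0,\bar\gamma)$, that has at least $n$ locally attracting steady states.*

# 6 Selection Neglect and Chaos

I now turn to the population in He (2018, Section 7.3). All agents have bias $\gamma>0$ and play the same stage game, which I take to be of the search type with optimal cutoff $c^\bullet$.

A share $\alpha\in(0,1)$ neglects selection. These agents estimate each fundamental by its sample mean, which is correct. They still commit the gambler's fallacy, so they always use the cutoff $d=(1-r)c^\bullet$. Everyone else uses $c=d+rm$. Equations (1) and (2) apply, with slope zero for the neglecters.

Call learning **chaotic** if there are a probability distribution $\nu$ with a density and a constant $\chi>0$ such that, for Lebesgue-almost every $m_1<0$:

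- the empirical distribution of $m_1,\dots,m_t$ converges to $\nu$; and
- $t^{-1}\log|\partial m_t/\partial m_1|\to\chi$.

Beliefs then approach no steady state or cycle, and small differences in initial beliefs grow exponentially.

**Proposition 5.** *Consider a search problem with bias $\gamma>0$ and a share $\alpha\in(0,1)$ of selection neglecters.*

*(a) There is a unique steady state $m^*$. Let $c^*=d+rm^*$. If*
$$(1-\alpha)\,\phi(c^*)\,(c^*-c^\bullet)\le(1+\gamma)\,Z^*, \tag{4}$$
*then every path converges to $m^*$. Otherwise, only countably many initial values lead to convergence.*

*Fix $\gamma>0$ and $N\ge2$. For every sufficiently negative $c^\bullet$, the following also hold.*

*(b) For each $p=2,\dots,N$, there is an open interval of shares $\alpha$ for which almost every path approaches a cycle of period $p$. Along the cycle, beliefs fall $p-1$ times in a row and then jump back.*

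*(c) Learning is chaotic for a set of shares $\alpha$ of positive Lebesgue measure.*

Condition (4) is equivalent to $T'(m^*)\ge-1$. It can fail only if the non-neglecters stop too late.

The cycles in (b) have two phases. While the non-neglecters dominate the pool, He's feedback operates and pessimism deepens. Eventually they continue so rarely that the neglecters' less selected histories take over. Beliefs recover, the non-neglecters resume searching, and the decline starts again. Chaos appears between the shares that give periods two and three.

The main step in the proof is that $T$ has a single turning point and, whenever the non-neglecters stop too late in the steady state, a negative Schwarzian derivative. This places the model in the same class of maps as the logistic family.

# 7 Extension: Observing Earlier Generations

Suppose each agent observes all past generations and gives weight $\rho^j$ to data that are $j$ generations older than the latest. The case $\rho=1$ is He's model with all past generations. A value $\rho<1$ describes forgetting. It also describes complete records in a population that grows by the factor $1/\rho$.

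Lemma 1 applies to the weighted dataset. Let $M_t>0$ be its mass of continued searches. Then
$$M_{t+1}=\rho M_t+Z(m_t),\qquad m_{t+1}=m_t+\eta_t\big(T(m_t)-m_t\big),\qquad \eta_t=\frac{Z(m_t)}{M_{t+1}}. \tag{5}$$

**Proposition 6.** *(a) If $\rho=1$, every path converges to a steady state. This holds for every population in Section 2 and for the population in Section 6.*

*(b) Let $0<\rho<1$, and consider search types with a common bias $\gamma>0$. If*
$$V^*>1+\frac{1+\rho}{r(1-\rho)},$$
*then a path converges only if it lands exactly on $m^*$. For every such $\rho$ and $\gamma$, some two-type population satisfies this inequality.*

In a homogeneous society, He finds the same long-run outcome whether agents observe one past generation or all of them. In a mixed society, memory can decide whether beliefs settle at all. It does not change the steady states, so the subsidy formulas and the multiplicity result hold for every $\rho$.

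# Appendix

# A Omitted Proofs from the Main Text

## A.1 A Dominant-Type Lemma

Let $\ell_i(y)=d_i+r_iy$ with $r_i\in[0,1)$. For $K>0$, consider a population in which type $i$ uses the cutoff $K\ell_i(y)$ when $m=Ky$, and has share proportional to $e^{-K^2a_i}$. By Lemma 2(c), search types with suitable costs and biases generate any such cutoffs. Define
$$T_K(y)=T(Ky)/K,\qquad h(u)=\tfrac12\min(u,0)^2,\qquad e_i(y)=a_i+h(\ell_i(y)).$$
Type $i$ is **dominant** at $y$ if $\ell_i(y)<0$ and $e_i(y)<e_j(y)$ for all $j\ne i$.

**Lemma A.1.** *Suppose $i$ is dominant at $y$. As $K\to\infty$, $1-\pi_i$ is exponentially small in $K^2$, $T_K(y)\to\ell_i(y)$, and $T_K'(y)\to r_i$. These conclusions are uniform on compact sets of $(y,(d_j),(a_j))$ on which $i$ is dominant.*

*Proof.* Uniformly for bounded $u$, $\log\Phi(Ku)=-K^2h(u)+O(\log K)$. So $\pi_j/\pi_i=\exp\{-K^2(e_j-e_i)+O(\log K)\}$, which gives the first claim.

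All $c_j$ and $\lambda(c_j)$ are $O(K)$. Up to exponentially small errors, (1) and (2) therefore give $T=-\lambda(c_i)$ and $T'=r_i\lambda(c_i)(c_i+\lambda(c_i))$. Since $c_i=K\ell_i(y)\to-\infty$, the two limits follow. □

## A.2 Proof of Proposition 3

Statement (i) implies (ii) because $T'<r$.

Assume (ii). Put $r_i=r$ and $d_i=y_i'-ry_i$, so that $d_1>\dots>d_n$. For $i<n$, let
$$H_i(y)=h(d_{i+1}+ry)-h(d_i+ry).$$
Since $h'(u)=\min(u,0)$, the function $H_i$ is nonincreasing. It is strictly decreasing where $d_{i+1}+ry<0$, which includes all $y\le y_{i+1}$.

Choose $\bar y_i\in(y_i,y_{i+1})$, and set $a_1=0$ and $a_{i+1}=a_i-H_i(\bar y_i)$. Then $e_{i+1}(y)-e_i(y)=H_i(y)-H_i(\bar y_i)$. This is positive for $y\le y_i$ and negative for $y\ge y_{i+1}$. Also $\ell_i(y_i)=y_i'<0$. So type $i$ is dominant at $y_i$, for every $i$.

Keep the $a_i$ fixed and let the intercepts $\tilde d$ range over a closed cube centered at $d$. Take the cube small enough to preserve these dominance relations. By Lemma A.1, the continuous map
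$$\tilde d\ \mapsto\ \big(\tilde d_i-T_K(y_i;\tilde d)+y_i'\big)_{i=1}^n$$
converges uniformly to the constant $d$. For large $K$ it sends the cube into itself, so Brouwer's theorem gives a fixed point. There, $T_K(y_i)=y_i'$ for all $i$. Lemma A.1 gives $T'(Ky_i)>0$ for large $K$, and Proposition 2 gives $T'(Ky_i)<r$. □

## A.3 Proof of Corollary 1

It suffices to give transitions for which every chord has slope below $r$. The last part of Proposition 3 then makes every resulting cycle attracting.

(a) Let $x_1=-1$ and $x_{j+1}=-1+\frac r2x_j$, a strictly decreasing sequence. Send $x_j$ to $x_{j+1}$ for $j<p$, and send $x_p$ to $x_1$. Chords involving $x_p$ have negative slope, and the others have slope $r/2$.

(b) Let $\underline x=\min_jx_j$ and $\hat x_j=\underline x-1-\varepsilon(x_j-\underline x)$. Send $x_j$ to $\hat x_{\sigma(j)}$, and send $\hat x_j$ to $x_j$. Chords involving some $\hat x_j$ have negative slope. The others have slope $O(\varepsilon)$, which is below $r$ for small $\varepsilon>0$. □

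## A.4 Proof of Proposition 4

Take $0<\kappa<\bar\gamma/(1+\bar\gamma)$. For $i=1,\dots,n$, put
$$y_i=-i,\qquad r_i=\kappa/i,\qquad \ell_i(y)=y_i+r_i(y-y_i),\qquad a_i=-\tfrac12y_i^2-\kappa y_i.$$
For $y<0$ we have $\ell_i(y)<0$. Since $r_iy_i=-\kappa$,
$$e_i(y)=-\kappa y+\tfrac12r_i^2(y-y_i)^2.$$
So type $i$ is dominant on a small closed interval around $y_i$. On that interval, $T_K$ converges in $C^1$ to the contraction $\ell_i$, which fixes $y_i$. For large $K$, $T_K$ therefore has a fixed point there with slope in $(0,1)$. □

## A.5 Proof of Proposition 5

The Schwarzian derivative of $f$ is $Sf=f'''/f'-\frac32(f''/f')^2$. A smooth self-map $f$ of a compact interval is **S-unimodal** if it has exactly one critical point $\hat x$, which is interior and nondegenerate, and $Sf<0$ elsewhere. Its **core** is the interval with endpoints $f(\hat x)$ and $f^2(\hat x)$. I use five known results.

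**(F1)** (Coppel, 1955.) If a continuous self-map of a compact interval has no point of period two, every orbit converges to a fixed point.

**(F2)** (Singer, 1978; de Melo and van Strien, 1993, Section II.6.) A negative Schwarzian is preserved under composition. If $Sg<0$ and $g'>0$ on a closed interval, then $g'$ at any interior point exceeds the smaller of its two endpoint values. Every attracting or neutral periodic orbit of an S-unimodal map attracts the critical point or an endpoint.

**(F3)** (Guckenheimer, 1979; Collet and Eckmann, 1980, Section II.5.) If a map is S-unimodal on its core and has an attracting periodic orbit there, that orbit attracts almost every point of the core.

**(F4)** (Gao and Shen, 2014, Main Theorem.) Let $f_b$ be a smooth family of self-maps of a compact interval. Suppose $f=f_{b_0}$ is S-unimodal and has no attracting or neutral periodic orbit. Suppose also that
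$$\sum_{j\ge0}\frac1{|(f^j)'(f(\hat x))|}<\infty,\qquad \sum_{j\ge0}\frac{\partial_bf_b(f^j(\hat x))|_{b=b_0}}{(f^j)'(f(\hat x))}\ne0. \tag{6}$$
Then a positive-measure set of $b$ arbitrarily near $b_0$ satisfies the Collet–Eckmann condition, $\liminf_jj^{-1}\log|(f_b^j)'(f_b(\hat x_b))|>0$.

**(F5)** (Nowicki and van Strien, 1991; Keller, 1990; Blokh and Lyubich, 1991.) Suppose a map is S-unimodal on its core and satisfies the Collet–Eckmann condition. Then it has an invariant probability $\nu$ with a density. For almost every $x$ in the core, the orbit of $x$ has limiting distribution $\nu$, and $j^{-1}\log|(f^j)'(x)|$ converges to a positive constant independent of $x$.

Throughout, $m\le0$ and $c=d+rm\le d$. Let $\pi$ be the share of non-neglecters among those who continue. Put
$$\theta=\pi\lambda(c)=\frac{(1-\alpha)\phi(c)}{Z},\qquad D=c-T(m).$$
Equation (2) reads $T'=r\theta D$. Since $T$ is an average of $-\lambda(c)$ and $-\lambda(d)\ge-\lambda(c)$,
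$$0<\theta\le\lambda(c),\qquad D\le c+\lambda(c). \tag{7}$$

**Lemma A.2.** *On $(-\infty,0]$, $T$ has a unique fixed point $m^*$, with $T(m)>m$ exactly when $m<m^*$. It has a unique critical point $\hat m<0$, which is a nondegenerate minimum and the unique zero of $D$. If $m^*<\hat m<T^2(\hat m)$, then the core $[T(\hat m),T^2(\hat m)]$ is invariant and every path enters it.*

*Proof.* By (7), $T'\le r\lambda(c)(c+\lambda(c))<r$. Together with $T(0)<0$, this gives the claim about $m^*$.

It also shows that $D$ is strictly increasing in $m$. We have $D(0)=d+\lambda(d)>0$. As $m\to-\infty$, $D\to-\infty$, because $T$ is bounded. So $D$ has a unique zero $\hat m$, and $T''(\hat m)=r^2\theta>0$.

For the last claim, $T$ maps $[T(\hat m),\hat m]$ onto the core. For $m>\hat m$, we have $T(\hat m)\le T(m)<m$. So the core is invariant. After one step every path is at least $T(\hat m)$. A path above the core decreases until it enters the core, since no fixed point exceeds $\hat m$. □

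**Lemma A.3.** *If $d<0$, then $ST<0$ at every $m\le0$ other than $\hat m$.*

*Proof.* An affine change of variable preserves the sign of the Schwarzian. So regard $T$ as a function $g$ of $c$, and differentiate in $c$. Then
$$g'=\theta D,\qquad \theta'=-\theta(c+\theta),\qquad D'=1-\theta D.$$
With $u=1/D$, this gives $g''/g'=-c-2\theta+u$. Using $Sg=(g''/g')'-\frac12(g''/g')^2$,
$$-Sg=Q(u,\theta):=\tfrac32u^2-(c+3\theta)u+1+\tfrac12c^2.$$

If $u<0$, then $Q=u^2+\frac12(u-c)^2+1-3\theta u>0$.

Suppose $u>0$, and write $\lambda=\lambda(c)$ and $u_0=1/(c+\lambda)$. By (7), $u\ge u_0$ and $Q(u,\theta)\ge Q(u,\lambda)$. Since $u_0>\lambda$ and $c<0$, we have $\partial_uQ(u,\lambda)=3u-c-3\lambda>0$ for $u\ge u_0$. Hence $Q(u,\theta)\ge Q(u_0,\lambda)$.

The same calculation with $\alpha=0$ shows that $Q(u_0,\lambda)=-S(-\lambda)$. By the Möbius invariance of the Schwarzian, this equals $-S(1/\lambda)$. It remains to show $S(1/\lambda)<0$.

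Let $J_k(c)=\int_{-\infty}^c(c-x)^k\phi(x)\,dx/k!$. Because $1/\lambda(c)=\int_0^\infty e^{cs-s^2/2}\,ds$, its $k$th derivative is $k!\,J_k/\phi$. Therefore
$$S(1/\lambda)=6\,(J_1J_3-J_2^2)/J_1^2.$$

Suppose $H>0$ is integrable at $-\infty$, vanishes there, and has $H'/H$ strictly decreasing. Let $\hat H(c)=\int_{-\infty}^cH$. Then
$$H(c)=\int_{-\infty}^c\frac{H'}{H}\,H>\frac{H'(c)}{H(c)}\,\hat H(c).$$
That is, $(\hat H')^2>\hat H\hat H''$, so $\hat H'/\hat H$ is also strictly decreasing. Apply this successively to $H=\phi,J_0,J_1,J_2$. The last application gives $J_2^2>J_1J_3$. □

### Proof of part (a)

At the steady state, $r(c^*-m^*)=(c^\bullet-c^*)/(1+\gamma)$. So (4) is equivalent to $T'(m^*)\ge-1$.

If $T'(m^*)<-1$, a convergent path must land on $m^*$. Since $T$ is at most two-to-one, only countably many paths do so.

Suppose $T'(m^*)\ge-1$, so that $(T^2)'(m^*)\le1$. By (F1), applied on $[T(\hat m),0]$, it suffices to rule out a two-cycle $x<x'$. Such a cycle has $x<m^*<x'$ and $T(x')<T(m^*)$, which forces $m^*<\hat m$. Then $D(m^*)<0$, so $d<(1-r)m^*<0$ and Lemma A.3 applies.

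I construct $\xi<m^*<\xi'$ such that $T^2(\xi)\le\xi$, $T^2(\xi')\ge\xi'$, and $(T^2)'>0$ on $(\xi,\xi')$.

- If $x'\le\hat m$, take $\xi=x$ and $\xi'=x'$.
- If $x'>\hat m$, take $\xi'=\hat m$, and take $\xi\in(x,m^*)$ with $T(\xi)=\hat m$. Then $T^2(\xi)=T(\hat m)<T(x')=x<\xi$. Since $T(\hat m)<x<\hat m$, we also get $T^2(\hat m)>T(x)=x'>\hat m$.

In both cases, $T$ maps $(\xi,\xi')$ into $(-\infty,\hat m)$ and $\xi'\le\hat m$, so $(T^2)'>0$ there. The mean value theorem gives a point on each side of $m^*$ at which $(T^2)'\ge1$. By (F2), $(T^2)'(m^*)>1$, a contradiction. □

### Proof of parts (b) and (c)

Set $d=-K$, so that $c^\bullet=-K/(1-r)$. Parametrize the share of neglecters by
$$\frac{\alpha}{1-\alpha}=e^{-K^2(b^2-1)/2}.$$
Let $s_j=1+r+\dots+r^{j-1}$. Assume without loss that $N\ge3$, and choose $\beta_p\in(s_p,s_{p+1})$ for $p=2,\dots,N$. Restrict $b$ to a compact interval in $(1+r,\frac1{1-r})$ that contains every $\beta_p$ in its interior. All limits below are as $K\to\infty$, uniformly in such $b$.

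**Step 1: The limiting map.** In the notation of Appendix A.1, the neglecters have $\ell=-1$ and exponent $b^2/2$. The others have $\ell=ry-1$ and exponent $(1-ry)^2/2$. Put $y_b=(1-b)/r$. The range of $b$ gives
$$-\tfrac1{1-r}<-b<y_b<-1.$$
By Lemma A.1, on compact sets away from $y_b$, the map $T_K$ converges in $C^1$ to
$$L(y)=\begin{cases}-1,&y<y_b,\\ ry-1,&y_b<y\le0.\end{cases}$$

Let $\hat y$ and $y^*$ be the critical point and the fixed point of $T_K$. Both depend continuously on $b$, by the implicit function theorem.

Just left of $y_b$, $D/K\to ry<0$. Just right of $y_b$, $T_K'\to r>0$. Hence $\hat y\to y_b$. Likewise, $L(y)>y$ just left of $y_b$ and $L(y)<y$ just right of it, so $y^*\to y_b$.

Write $v_j=T_K^j(\hat y)$. Since $D$ vanishes at the critical point, $v_1=r\hat y-1$. Therefore
$$v_1\to-b,\qquad v_2\to-1,\qquad v_3\to-s_2. \tag{8}$$
At $y^*$, we have $D/K\to-b-y_b<0$. So $y^*<\hat y<v_2$ for large $K$.

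By Lemmas A.2 and A.3, $T_K$ is then S-unimodal on the invariant interval $I=[-\frac1{1-r},0]$ and on its core $[v_1,v_2]$, which every path enters. Preimages of null sets under $T_K$ are null, and only countably many paths hit $\hat y$. So the almost-everywhere conclusions of (F3) and (F5) extend from the core to all initial values.

**Step 2: Cycles.** Let $b=\beta_p$. We have $-s_j>y_b$ exactly when $s_{j+1}<b$, and $-s_p<y_b$. Thus $L$ has the cycle
$$-s_1\mapsto-s_2\mapsto\dots\mapsto-s_p\mapsto-s_1,$$
which avoids $y_b$. Moreover, $L^p$ is constant near $-s_1$.

For large $K$, $T_K^p$ is therefore a contraction of a small interval around $-s_1$. This gives an attracting cycle of period $p$ with the stated shape, and the cycle persists for nearby $b$. By (F3) it attracts almost every path. This proves (b).

**Step 3: The critical orbit lands on the steady state.** By (8),
$$v_3-y^*\to-s_2-y_b=(b-s_3)/r.$$
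The limit is negative at $\beta_2$ and positive at $\beta_3$. So for each large $K$ there is $b_0\in(\beta_2,\beta_3)$ with $v_3=y^*$.

We have $T_K=-[\pi\lambda(c)+(1-\pi)\lambda(-K)]/K$, and the log-odds of $\pi$ have derivative $K^2b$ in $b$. Hence
$$\partial_bT_K=-\pi(1-\pi)\,Kb\,\big(\lambda(c)-\lambda(-K)\big), \tag{9}$$
$$T_K'=r\pi\lambda(c)\Big[c+\lambda(c)-(1-\pi)\big(\lambda(c)-\lambda(-K)\big)\Big]. \tag{10}$$

At $y^*$, we have $\lambda(c)/K\to b$ and $\lambda(-K)/K\to1$. The equation $T_K(y^*)=y^*$ then gives $\pi\to\bar\pi:=(-y_b-1)/(b-1)$, which lies in $(0,1)$. With $C=\bar\pi(1-\bar\pi)b(b-1)>0$, it follows that
$$\partial_bT_K(y^*)\sim-CK^2,\qquad T_K'(y^*)\sim-rCK^2. \tag{11}$$

In particular, $y^*$ is repelling. At $b_0$, the critical point and both endpoints of the core land on $y^*$. All periodic orbits lie in the core, so by (F2) none is attracting or neutral. The first series in (6) converges geometrically, because $v_1$, $v_2$ and $y^*$ all differ from $\hat y$.

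**Step 4: Transversality.** Multiply the second series in (6) by $T_K'(v_1)T_K'(v_2)$ and sum its geometric tail. The result is
$$T_K'(v_1)T_K'(v_2)\,\partial_bT_K(\hat y)+T_K'(v_2)\,\partial_bT_K(v_1)+\partial_bT_K(v_2)+\frac{\partial_bT_K(y^*)}{T_K'(y^*)-1}.$$

By (8) and Lemma A.1, $\pi$ is exponentially small at $v_1$, and $1-\pi$ is exponentially small at $v_2$. So (9) and (10) show that $T_K'(v_1)$, $\partial_bT_K(v_1)$ and $\partial_bT_K(v_2)$ are exponentially small. Also, $\partial_bT_K(\hat y)=O(K^2)$ and $T_K'(v_2)\to r$.

The first three terms therefore tend to zero. By (11), the last tends to $1/r$. So (6) holds for large $K$.

Now (F4), applied on $I$, gives a positive-measure set of $b$ near $b_0$ that satisfies the Collet–Eckmann condition. By (F5), learning is chaotic for each such $b$. Since $b\mapsto\alpha$ is a diffeomorphism, part (c) follows. □

## A.6 Proof of Proposition 6

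(a) There is $\underline m<0$ such that $T(m)>m$ for all $m\le\underline m$. For the populations of Section 2, this follows from the behavior of $G$ in the proof of Proposition 1, which did not use that proposition's hypothesis. With neglecters, it follows from Lemma A.2.

Since $m_{t+1}$ lies between $m_t$ and $T(m_t)$, the path stays between $\min\{m_1,\underline m,\min_{[\underline m,0]}T\}$ and $0$. On this interval $Z$ is bounded away from zero. So $\eta_t\to0$, $\sum_t\eta_t=\infty$, and $m_{t+1}-m_t\to0$.

Suppose $\liminf m_t<\limsup m_t$. If some $x$ strictly between them has $T(x)\ne x$, then late steps near $x$ all go in one direction. The path cannot keep crossing $x$ both ways, a contradiction. Otherwise every point strictly between them is a steady state. The path eventually lands on one and stays there, again a contradiction.

So $m_t$ converges. Because $\sum_t\eta_t=\infty$, its limit is a steady state.

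(b) Suppose $m_t$ converges. By (5), $\eta_t\to1-\rho$, so the limit is the unique steady state $m^*$. If $m_t\ne m^*$ for all $t$, then
$$\frac{m_{t+1}-m^*}{m_t-m^*}\to1-(1-\rho)\big(1-r(1-V^*)\big).$$
The stated inequality makes this limit less than $-1$, which contradicts convergence. The last claim follows from Proposition 2(b). □
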